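\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amssymb,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Exit times and a sharp mobility threshold]{Exit times and a sharp mobility threshold for mean field games in pedestrian dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the viscous fast exit problem of Burger, Di Francesco, Markowich and Wolfram in a smooth room whose exits have a finite rate. The running cost is convex with positive slope. The mobility $F$ is strictly concave and may have infinite slope at vacuum. We prove that the time the optimal crowd needs to reduce its mass to $m$ equals $\int_m ds/\sqrt{sF(s)}$, up to additive and multiplicative constants. The same integral determines how far the theory of the optimality system extends. If it converges at zero, the room is emptied in finite time, and for long horizons the system has no weak solution for any initial density. If it diverges, then for the initially full room a weak solution with density bounded away from zero exists on every horizon. For mobilities of order $\rho|\log\rho|^k$ the threshold is $k=2$.
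\end{abstract}

\maketitle

\section{Introduction}

\noindent A basic question about an evacuation model is when the room becomes empty. We answer it for the model of Burger, Di Francesco, Markowich and Wolfram \cite{BDMW}, in which a crowd with density $\rho$ and flux $j$ minimizes
\begin{equation}\label{e:cost}
I_T(\rho,j)=\frac12\int_0^T\!\!\int_\Omega\Big(\frac{|j|^2}{F(\rho)}+E(\rho)\Big)\,dx\,dt
\quad\text{subject to}\quad \partial_t\rho+\nabla\cdot j=\frac{\sigma^2}2\Delta\rho ,
\end{equation}
and leaves through the doors with outflux $\beta\rho$. The analytical results closest to ours fall into three groups.
\begin{enumerate}
\item \textit{The fast exit problem.} Minimizers are constructed in \cite{BDMW} for mobilities of class $C^1$. An adjoint state is obtained under the additional hypothesis $F(\rho)\ge\gamma>0$ \cite[Proposition 3.11]{BDMW}. Unique weak solvability of the optimality system is stated in \cite[Theorem 3.12]{BDMW}, with a proof that addresses uniqueness. Ghattassi and Masmoudi \cite{GM} construct weak solutions of a related model on the torus.
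\item \textit{Congestion models.} Power laws which are singular at vacuum are common in mean field games and mean field control, cf.\ \cite{AL,AP,GV}. On the torus, Gomes and Voskanyan \cite{GV} obtain positive smooth solutions for short horizons. For arbitrary horizons Achdou and Porretta \cite{AP} relax the Hamilton--Jacobi equation to an inequality.
\item \textit{Strong maximum principles.} For a scalar elliptic equation with absorption, positivity is decided by an integral condition, see V\'azquez \cite{V}. Our condition corresponds to his for $\Delta w=\sqrt{F(\rho)}$ with $w=\int_0^\rho F^{-1/2}$. We know of no earlier sharp criterion of this kind for a forward-backward system with nonlinear mobility.
\end{enumerate}

\noindent The construction of minimizers in \cite{BDMW} uses only the continuity of $F$, which raises the question of how much regularity the optimality system needs. We allow $F'(0)=\infty$, assuming that $F$ is strictly concave, $E$ is convex with $E'(0)>0$, $\Omega$ is smooth, $\sigma>0$ and $0<\beta<\infty$. Let $\rho_*$ be the maximum point of $F$ and
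\begin{equation}\label{e:Psi}
\Psi(m)=\int_{\min\{m,\rho_*\}}^{\rho_*}\frac{ds}{\sqrt{sF(s)}} .
\end{equation}
We prove the following in every space dimension.
\begin{itemize}
\item The optimal crowd needs a time comparable to $\Psi(m)$ to reduce its mass to a small value $m$. In particular, complete evacuation in finite time occurs if and only if $\Psi(0)<\infty$ (Theorem \ref{t:time}).
\item If $\Psi(0)<\infty$, the optimality system has no weak solution for large $T$, whatever the initial density (Theorem \ref{t:non}). This threshold is exact: if $\Psi(0)=\infty$, the system for the initially full room is solvable for every $T$, with density bounded away from zero (Theorem \ref{t:full}).
\item For initial densities bounded away from vacuum and from the maximal density, $\Psi(0)=\infty$ implies $\rho>0$ almost everywhere. The stronger condition $\int_0 ds/F(s)=\infty$, which covers $C^1$ mobilities, implies both the hypothesis $F(\rho)\ge\gamma$ of \cite{BDMW} and unique solvability (Theorem \ref{t:pos}).
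\item The threshold depends on the boundary condition. For such data, linear $E$ and an exit along the whole boundary, the threshold for complete evacuation in the limit $\beta\to\infty$ is $\int_0ds/F(s)<\infty$ (Theorem \ref{t:beta}).
\end{itemize}
We leave open whether the optimality system is solvable for general data when $\Psi(0)=\infty$ and $\int_0ds/F(s)<\infty$.

\noindent The existence proofs use a second, time-reversed potential. This change of variables is known from macroscopic fluctuation theory \cite{MFT} and from generalized Hopf--Cole transformations \cite{LL}. For linear mobility, Gu\'eant \cite{G} exploited the monotonicity of the transformed system. We use a corresponding monotonicity for concave $F$ to obtain an elliptic inequality at each time.

\noindent Section \ref{s:model} fixes the setting. The exit time is estimated in Section \ref{s:time}, and the optimality system is studied in Section \ref{s:opt}. Section \ref{s:ex} contains examples.

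\section{Mathematical Modeling}\label{s:model}

\subsection{The Fast Exit Problem}
We normalize the maximal density to $1$ and assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\Omega\subset\R^d$, $d\ge1$, is a bounded connected open set with smooth boundary. The exit $\Gamma_E\subseteq\partial\Omega$ is nonempty and relatively open, $\sigma>0$ and $0<\beta<\infty$.
\item $F\in C([0,1])\cap C^1((0,1])$ is strictly concave, and $F(0)=F(1)=0$.
\item $E\in C^1([0,1])$ is convex, $E(0)=0$ and $e_0:=E'(0)>0$.
\end{enumerate}
We write $\eps=\sigma^2/2$, $b=\beta\mathbf 1_{\Gamma_E}$, $e_1=E'(1)$, $\Omega_T=\Omega\times(0,T)$ and
\[
g(s)=F(s)/s,\qquad V=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)').
\]
Note that $g$ is decreasing. As in \cite{BDMW}, the quotient in \eqref{e:cost} stands for the convex function $K(j,\rho)=\sup_{v\in\R^d}(2j\cdot v-F(\rho)|v|^2)$.

Let $0\le\rho_0\le1$. A pair $(\rho,j)\in V\times L^2(\Omega_T)^d$ is \emph{admissible} if $0\le\rho\le1$, $\rho(0)=\rho_0$ and, for almost every $t$,
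\begin{equation}\label{e:state}
\langle\partial_t\rho,\xi\rangle+\int_\Omega(\eps\nabla\rho-j)\cdot\nabla\xi+\int_{\partial\Omega}b\rho\xi=0
\qquad\text{for all }\xi\in H^1(\Omega).
\end{equation}
The mass $M(t)=\int_\Omega\rho(t)$ is Lipschitz continuous and nonincreasing, since $M'=-\int_{\partial\Omega}b\rho$.

\begin{lemma}\label{l:min}
The functional $I_T$ has exactly one admissible minimizer.
\end{lemma}
\begin{proof}
Existence follows as in \cite{BDMW}. Along a minimizing sequence $j$ is bounded in $L^2$, hence $\rho$ is bounded in $V$, and $I_T$ is convex and lower semicontinuous. For two minimizers, the midpoint inequality for $K$ is an equality almost everywhere. This forces $j_1=F(\rho_1)v$ and $j_2=F(\rho_2)v$ with a common $v$. By strict concavity, it also forces $j_1=j_2=0$ where $\rho_1\ne\rho_2$. Hence $j_1=j_2$, and \eqref{e:state} gives $\rho_1=\rho_2$.
\end{proof}

\subsection{The Optimality System}
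The optimality conditions derived in \cite{BDMW} are
\begin{subequations}\label{e:mfg}
\begin{align}
\partial_t\rho+\nabla\cdot(F(\rho)\nabla\phi)&=\eps\Delta\rho, & F(\rho)\partial_n\phi-\eps\partial_n\rho&=b\rho, & \rho(0)&=\rho_0,\\
\partial_t\phi+\eps\Delta\phi+\tfrac12F'(\rho)|\nabla\phi|^2&=\tfrac12E'(\rho), & \eps\partial_n\phi+b\phi&=0, & \phi(T)&=0 .
\end{align}
\end{subequations}

\begin{definition}
A pair $(\rho,\phi)$ with $\phi\in L^2(0,T;H^1(\Omega))$ is a \emph{weak solution} of \eqref{e:mfg} if $(\rho,F(\rho)\nabla\phi)$ is admissible, $F'(\rho)|\nabla\phi|^2\in L^1(\Omega_T)$, and
\begin{equation}\label{e:adj}
\int_0^T\Big(\langle\partial_t\xi,\phi\rangle+\eps\int_\Omega\nabla\phi\cdot\nabla\xi+\int_{\partial\Omega}b\phi\xi\Big)dt
=\frac12\int_{\Omega_T}\big(F'(\rho)|\nabla\phi|^2-E'(\rho)\big)\xi
\end{equation}
for all $\xi\in V\cap L^\infty(\Omega_T)$ with $\xi(0)=0$.
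\end{definition}

\noindent By mollification it suffices to check \eqref{e:adj} for smooth $\xi$. If $F'(0)=\infty$ we set $\infty\cdot0=0$. Integrability then requires $\nabla\phi=0$ almost everywhere on $\{\rho=0\}$, as in \cite[Definition 3.7]{AP}.

\subsection{The Boundary Layer at the Exit}
A formal argument, which is not used in the proofs, explains the integral \eqref{e:Psi}. For a crowd of small mass $M$, the two terms of $I_T$ balance at a speed $v$ of order $\sqrt{g(M)}$. Walking towards the door at this speed confines the crowd to a layer of width $\eps/v$. The outflux is then of order $\beta Mv/\eps$, which suggests $M'\approx-c\sqrt{MF(M)}$.

\section{Analysis of the Exit Time}\label{s:time}

\noindent In this section the constants $c,C>0$ depend only on $\Omega,\Gamma_E,\sigma,\beta,E$ and the two numbers $\rho_*$ and $F(\rho_*)$. This uniformity in $F$ is needed in Section \ref{s:opt}. For the minimizer we denote the remaining cost by
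\[
W(t)=\frac12\int_t^T\!\!\int_\Omega\big(K(j,\rho)+E(\rho)\big).
\]

\subsection{The Cost of a Small Crowd}

\begin{lemma}
There is $U\in C^2(\overline\Omega)$ with $U\ge1$ and $|\nabla U|\ge1$ such that every admissible pair satisfies
\begin{equation}\label{e:U}
\frac d{dt}\int_\Omega U\rho\le-M+\int_\Omega j\cdot\nabla U .
\end{equation}
\end{lemma}
\begin{proof}
Push the boundary outwards within a compact part of $\Gamma_E$ to obtain a smooth domain $D\supset\Omega$, and choose a ball $D_0\Subset D\setminus\overline\Omega$. By \cite[Lemma 1.1]{FI} there is $f\in C^2(\overline D)$ with $f>0$ in $D$, $f=0$ on $\partial D$ and $\nabla f\ne0$ on $\overline D\setminus D_0$. In particular $\partial_nf\le0$ on $\partial\Omega\setminus\Gamma_E$. Put $U=C_2-e^{C_1f}$. For large $C_1$ we have $|\nabla U|\ge1$ and $\eps\Delta U\le-1$ in $\Omega$. For large $C_2$ we also have $U\ge1$, and $\eps\partial_nU+bU\ge0$ on $\partial\Omega$. Now take $\xi=U$ in \eqref{e:state} and integrate by parts.
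\end{proof}

\noindent Let $\eta=1/(2d+4)$. We define the speed
\[
\lambda(m)=\min\big\{g(\sqrt m)^{1/2},\,m^{-\eta}\big\}\quad\text{for }0<m\le\rho_*^2,
\]
and $\lambda(m)=\lambda(\rho_*^2)$ for larger $m$. It is nonincreasing, and $\lambda\ge c$.

\begin{lemma}\label{l:W}
If $M(t)>0$, then $W(t)\le CM(t)/\lambda(M(t))$.
\end{lemma}
\begin{proof}
Put $m=M(t)$ and $\lambda=\lambda(m)$. By optimality it suffices to construct, from any datum of mass $m$, an admissible pair on $(0,\infty)$ with cost at most $Cm/\lambda$. In this proof $\rho,j,M$ refer to that pair. For $j=0$, \eqref{e:U} gives
\begin{equation}\label{e:free}
\int_s^\infty M\,dt\le CM(s).
\end{equation}
Since $E(\rho)\le e_1\rho$, this settles the cases $m>\rho_*^2$ and $\lambda\le1$.

In the remaining case let $\delta=\sqrt m$ and $\chi(s)=(\min\{s,\delta-s\})_+$, and use the feedback
\[
j=-\lambda\chi(\rho)\frac{\nabla U}{|\nabla U|}\quad\text{for }t<1,\qquad j=0\quad\text{for }t>1 .
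\]
As $\chi$ is Lipschitz continuous, \eqref{e:state} has a solution. Testing with $\rho_-$ and $(\rho-1)_+$ shows $0\le\rho\le1$. Moreover $K(j,\rho)\le\lambda^2\rho/g(\delta)\le\rho$, so it remains to bound $\int_0^\infty M\,dt$.

The function $y=\|\rho\|_{L^2}^2$ satisfies $y'+\eps\|\nabla\rho\|_{L^2}^2\le\lambda^2y/\eps$. Together with Nash's inequality $y^{1+2/d}\le Cm^{4/d}(\|\nabla\rho\|_{L^2}^2+y)$, this gives
\[
y'\le C\lambda^2y-c\,m^{-4/d}y^{1+2/d}.
\]
This is a linear differential inequality for $y^{-2/d}$, and it yields $y\le C\lambda^dm^2$ for $t\ge\lambda^{-2}$. Now $\chi(\rho)=\rho$ outside the set $\{\rho>\delta/2\}$, whose measure is at most $2\sqrt m$. Hence, for $t\ge\lambda^{-2}$,
\[
\int_\Omega(\rho-\chi(\rho))\le C\lambda^{d/2}m^{5/4}\le Cm/\lambda ,
\]
where we used $\lambda\le m^{-\eta}$. By \eqref{e:U}, $\frac d{dt}\int_\Omega U\rho\le-\lambda M+Cm$ on $(\lambda^{-2},1)$. Since also $M\le m$ on $(0,\lambda^{-2})$, we obtain $\int_0^1M\,dt\le Cm/\lambda$. Monotonicity gives $M(1)\le Cm/\lambda$, and \eqref{e:free} with $s=1$ finishes the proof.
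\end{proof}

\subsection{Lower and Upper Bounds}
A fast outflow requires a steep layer at the door, and such a layer is expensive. Comparing its cost with Lemma \ref{l:W} limits the speed of the optimal evacuation.

\begin{lemma}\label{l:block}
Let $m=e^{-L}\le\rho_*^2$. If the minimizer satisfies $M(t_1)=m$ and $M(t_2)=m^2$, then
\[
t_2-t_1\ge c\,L\,\frac{\lambda(m)}{g(m^2)} .
\]
\end{lemma}
\begin{proof}
On $[t_1,t_2]$ define
\[
p=\frac\rho M,\quad r=-\frac{M'}M=\int_{\partial\Omega}bp,\quad
Y=\int_\Omega\big((1+p)\log(1+p)-p\big),\quad D=\int_\Omega\frac{|\nabla p|^2}{1+p}.
\]
Since $\partial_tp=\partial_t\rho/M+rp$, testing \eqref{e:state} with $\log(1+p)$ and dropping the boundary term gives
\begin{equation}\label{e:Y}
Y'+\eps D\le\frac1M\int_\Omega\frac{j\cdot\nabla p}{1+p}+r\int_\Omega p\log(1+p).
\end{equation}
We have $F(\rho)\le g(M)(M+\rho)$, because $g$ decreases and $F$ increases on $[0,M]$. Thus the first term on the right is at most
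\[
\frac\eps4D+\frac1{\eps M}\int_\Omega\frac{|j|^2}{M+\rho}\le\frac\eps4D-\frac{2g(m^2)}\eps\,\frac{W'}M .
\]
Next, $\int_\Omega p=1$ implies $\|1+p\|_{W^{1,1}}\le C(1+\sqrt D)$. The trace theorem gives $r\le C(1+\sqrt D)$. By Jensen's inequality and the embedding $W^{1,1}\subset L^{1+1/d}$,
\[
\int_\Omega p\log(1+p)\le d\log\int_\Omega(1+p)^{1+1/d}\le C+C\log(1+D).
\]
So the last term in \eqref{e:Y} is at most $\frac\eps4D+C$, and we arrive at
\begin{equation}\label{e:Y2}
Y'+cr^2\le C-Cg(m^2)\,W'/M .
\end{equation}
We integrate over $(t_1,t_2)$. Here $Y\ge0$, $Y(t_1)\le\log(1+1/m)\le CL$ and $\int r\,dt=L$. Lemma \ref{l:W} gives
\[
-\int_{t_1}^{t_2}\frac{W'}M\,dt\le\frac{W(t_1)}{M(t_1)}+\int_{t_1}^{t_2}\frac WM\,r\,dt\le\frac{CL}{\lambda(m)} .
\]
Set $\tau=t_2-t_1$ and $G=g(m^2)/\lambda(m)\ge g(\rho_*)^{1/2}$. Then \eqref{e:Y2} yields $L^2/\tau\le\int r^2dt\le C(\tau+LG)$. Hence $\tau\ge c\min\{L,L/G\}\ge cL/G$.
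\end{proof}

\begin{thm}[Exit time]\label{t:time}
Let {\rm(A1)--(A3)} hold and $M(0)\ge\mu>0$. For all $T>0$ and $t\in[0,T]$ the minimizer satisfies
\begin{align}
t&\ge c\,\Psi(M(t))-C_\mu,\label{e:low}\\
t&\le C\,\big(1+\Psi(M(t))\big)\qquad\text{if }M(t)>0,\label{e:up}
\end{align}
where $C_\mu$ may also depend on $\mu$. Thus $M(T)>0$ for every $T$ if $\Psi(0)=\infty$. If $\Psi(0)<\infty$, then $\rho(t)=0$ for $T_*<t\le T$, where $T_*=C(1+\Psi(0))$ does not depend on $\rho_0$ or $T$.
\end{thm}
\begin{proof}
Put $\ell_*=\log(1/\rho_*)$ and $a(\ell)=g(e^{-\ell})^{-1/2}$ for $\ell\ge\ell_*$. Then $a$ is decreasing and
\begin{equation}\label{e:a}
\Psi(e^{-L})=\int_{\ell_*}^La\,d\ell,\qquad \frac1{\lambda(e^{-L})}\le a(L/2)+e^{-\eta L}\qquad\text{for }L\ge2\ell_* .
\end{equation}

\emph{Upper bound.} We have $W(t)\ge\frac{e_0}2\int_t^TM$. By Lemma \ref{l:W}, the mass therefore stays in $(e^{-k-1},e^{-k}]$ for a time at most $C/\lambda(e^{-k})$. Summing over the integers $k$ with $-1-\log|\Omega|\le k\le\log(1/M(t))$ and using \eqref{e:a} gives \eqref{e:up}.

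\emph{Lower bound.} Let $m_k=\exp(-2^k)$, and let $k_0\ge1$ be minimal with $m_{k_0}\le\min\{\mu,\rho_*^2\}$. Put $x_k=2^ka(2^k)$ and $y_k=2^k/\lambda(m_k)$. For $k\ge k_0$, \eqref{e:a} gives $y_k\le2x_{k-1}+2^km_k^\eta$. By Lemma \ref{l:block}, the passage from $m_k$ to $m_{k+1}$ takes a time at least
\[
c\,\frac{x_{k+1}^2}{y_k}\ge c\Big(x_{k+1}-\frac{y_k}4\Big)\ge c\Big(x_{k+1}-\frac{x_{k-1}}2-2^km_k^\eta\Big).
\]
If $M(t)\le m_l$ with $l\ge k_0$, we sum over $k_0\le k<l$. Since $\int_{2^k}^{2^{k+1}}a\le x_k$, we get
\[
t\ge\frac c2\sum_{k=k_0}^lx_k-C_\mu\ge\frac c2\Psi(m_{l+1})-C_\mu .
\]
Choose $l$ with $m_{l+1}<M(t)\le m_l$, or let $l\to\infty$ if $M(t)=0$. In the remaining case $M(t)>m_{k_0}$ we have $\Psi(M(t))\le C_\mu$. This proves \eqref{e:low}.
\end{proof}

\section{Analysis of the Optimality System}\label{s:opt}

\subsection{Non-existence of Solutions}

\begin{lemma}\label{l:ver}
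If $(\rho,\phi)$ is a weak solution of \eqref{e:mfg}, then $(\rho,F(\rho)\nabla\phi)$ is the minimizer of $I_T$.
\end{lemma}
\begin{proof}
Let $j=F(\rho)\nabla\phi$, let $(\tilde\rho,\tilde j)$ be admissible, and put $\xi=\tilde\rho-\rho$. By \eqref{e:state} and \eqref{e:adj},
\[
2\int_{\Omega_T}(\tilde j-j)\cdot\nabla\phi=\int_{\Omega_T}\big(F'(\rho)|\nabla\phi|^2-E'(\rho)\big)\xi .
\]
The definition of $K$ and the concavity of $F$ give
\[
K(\tilde j,\tilde\rho)\ge2\tilde j\cdot\nabla\phi-F(\tilde\rho)|\nabla\phi|^2\ge K(j,\rho)+2(\tilde j-j)\cdot\nabla\phi-F'(\rho)|\nabla\phi|^2\xi .
\]
Add $E(\tilde\rho)\ge E(\rho)+E'(\rho)\xi$ and integrate.
\end{proof}

\begin{thm}[Non-existence]\label{t:non}
Let {\rm(A1)--(A3)} hold, $\Psi(0)<\infty$ and $T>T_*$. Then \eqref{e:mfg} has no weak solution, for any initial density $0\le\rho_0\le1$.
\end{thm}
\begin{proof}
By Lemma \ref{l:ver} and Theorem \ref{t:time}, a weak solution has $\rho=0$ on $\Omega\times(T_*,T)$. Since $\Psi(0)<\infty$ implies $F'(0)=\infty$, also $\nabla\phi=0$ there. Test functions in \eqref{e:adj} that vanish near $\partial\Omega$ now give $\phi=-e_0(T-t)/2$ for $t>T_*$. General test functions then give $b\phi=0$ on $\partial\Omega\times(T_*,T)$, a contradiction.
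\end{proof}

\subsection{Symmetric Formulation}
For $i>1/\rho_*$ let $F_i=F$ on $[1/i,1]$. On $[0,1/i]$ let $F_i$ be the quadratic polynomial that vanishes at $0$ and has the same value and slope as $F$ at $1/i$. Then $F_i\in C^1([0,1])$ satisfies (A2) with the same $\rho_*$ and $F(\rho_*)$, and $F_i\to F$ uniformly. From now on constants may depend on $T$, $F$ and the initial density, but not on $i$. Define
\[
\Theta(s)=2\eps\int_{\rho_*}^s\frac{dr}{F(r)},\qquad\Theta_i(s)=2\eps\int_{\rho_*}^s\frac{dr}{F_i(r)} .
\]
The map $\Theta_i$ is a bijection from $(0,1)$ to $\R$. Suppressing the index $i$, we put
\[
R=\Theta_i^{-1},\qquad A=\tfrac12F_i'(R),\qquad B=\tfrac12E'(R),\qquad N=2\eps R/F_i(R).
\]
The function $A$ is bounded and decreasing with $A(0)=0$. The functions $B$ and $N$ are positive and nondecreasing, and $N(\infty)=\infty$. On $[0,\infty)$ none of them depends on $i$.

In the variables $u=-\phi$ and $\psi=\Theta_i(\rho)-\phi$, with $\theta=\psi-u$, system \eqref{e:mfg} for $F_i$ becomes
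\begin{subequations}\label{e:sym}
\begin{align}
-\partial_tu&=\eps\Delta u-A(\theta)|\nabla u|^2+B(\theta), & \eps\partial_nu&=-bu,\qquad u(T)=0,\label{e:u}\\
\partial_t\psi&=\eps\Delta\psi+A(\theta)|\nabla\psi|^2-B(\theta), & \eps\partial_n\psi&=b\,(u-N(\theta)).\label{e:psi}
\end{align}
\end{subequations}
We solve it in the space $X$ of bounded functions in $L^2(0,T;H^1)$ whose time derivative lies in $L^2(0,T;(H^1)')+L^1(\Omega_T)$. Such functions are continuous in time with values in $L^2$ and obey the usual chain rule. The next lemma adapts a standard argument, cf.\ \cite{BMP,La}, to our boundary conditions.

\begin{lemma}\label{l:comp}
Let $z_l\in X$ solve $\partial_tz_l-\eps\Delta z_l=f_l$, $\eps\partial_nz_l=h_l$, where $|z_l|,|h_l|\le C$ and $|f_l|\le C(1+|\nabla z_l|^2)$. Suppose $z_l(0)\to z_0$ in $L^2(\Omega)$. Then a subsequence converges strongly in $L^2(0,T;H^1)\cap C([0,T];L^2)$.
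\end{lemma}
\begin{proof}
Let $S(s)=\sinh(C_1s)$, with $C_1$ so large that $\eps S'-2C|S|\ge1$. Testing with $S(z_l)$ bounds $z_l$ in $L^2(0,T;H^1)$. By the Aubin--Lions--Simon lemma \cite[Corollary 4]{Si}, a subsequence converges to some $z$ weakly in this space and strongly in $L^2(\Omega_T)$. The traces converge in $L^2$ by interpolation.

For $\tau>0$ let $v$ solve $\tau\partial_tv=z-v$. We choose uniformly bounded initial values with $v(0)\to z_0$ in $L^2$ and $\tau\|v(0)\|_{H^1}^2\to0$ as $\tau\to0$. Then $v$ is uniformly bounded and $v\to z$ in $L^2(0,T;H^1)$. Test with $S(z_l-v)$ and let $l\to\infty$. Since $\partial_tv\,S(z-v)\ge0$, we find
\begin{align*}
\limsup_{l\to\infty}\int_{\Omega_T}|\nabla(z_l-v)|^2\le{}& C'\|z_0-v(0)\|_{L^2}^2+C'\int_0^T\!\!\int_{\partial\Omega}|z-v|\\
&+C'\int_{\Omega_T}\big(|\nabla v||\nabla(z-v)|+(1+|\nabla v|^2)|z-v|\big).
\end{align*}
The right-hand side tends to zero with $\tau$, so the gradients converge strongly. Then the $f_l$ are equi-integrable, and testing the equation for $z_l-z_{l'}$ with $z_l-z_{l'}$ gives convergence in $C([0,T];L^2)$.
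\end{proof}

\noindent Put $\bar u=e_1T/2$, and let $\bar\psi\ge\bar u$ be a constant with $N(\bar\psi-\bar u)\ge\bar u$. We consider two initial conditions:
\begin{enumerate}[label=(\Roman*)]
\item $\psi(0)=\Theta(\rho_0)+u(0)$, where $1/i<\kappa\le\rho_0\le1-\kappa$ and $\bar\psi\ge\Theta(1-\kappa)+\bar u$;
\item $\psi(0)=\bar\psi$.
\end{enumerate}

\begin{prop}\label{p:sym}
In both cases \eqref{e:sym} has a solution $(u,\psi)\in X^2$ with
\[
0\le u\le\bar u,\qquad -C\le\psi\le\bar\psi .
\]
The pair $(\rho_i,\phi_i)=(R(\theta),-u)$ is a weak solution of \eqref{e:mfg} for the mobility $F_i$ and the datum $R(\theta(0))$, which equals $\rho_0$ in case {\rm(I)}. In case {\rm(II)}, $u$ and $\psi$ are nonincreasing in time.
\end{prop}
\begin{proof}
\emph{Truncation.} Replace $|\cdot|^2$ by $q_l=\min\{|\cdot|^2,l\}$ and $N(\theta)$ by $N(\min\{\theta,\bar\psi\})$. Given $\tilde\psi\in L^2(\Omega_T)$, solve \eqref{e:u} with $\theta=\tilde\psi-u$. With this $u$, solve \eqref{e:psi} with $\theta=\psi-u$ and (I) or (II).

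In each scalar problem the nonlinearities are bounded and continuous, Lipschitz in the gradient, and monotone in the unknown with the dissipative sign. After adding a multiple of the identity, the spatial operator is therefore strongly monotone. So there is a unique solution in $V$, it depends continuously on the data in $L^2(0,T;H^1)\cap C([0,T];L^2)$, and comparison holds by testing with the positive part of a difference.

Comparison with $0$ and $e_1(T-t)/2$ gives $0\le u\le\bar u$. The constant $\bar\psi$ is a supersolution of \eqref{e:psi}. Choose a smooth $\zeta$ with $\eps\partial_n\zeta\le-\beta N(0)$. For large $C$, the function $\zeta-C(1+t)$ is negative and initially below $\psi(0)$. It is a subsolution, because $A\ge0$ and $N\le N(0)$ on $(-\infty,0]$. Hence $-C\le\psi\le\bar\psi$, and the truncation of $N$ is inactive. The map $\tilde\psi\mapsto\psi$ is continuous on $L^2(\Omega_T)$ and its range is bounded in $V$, so Schauder's theorem provides a fixed point.

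\emph{Monotonicity.} In case (II) the map preserves the closed convex set of functions that are nonincreasing in time, so the fixed point can be taken in this set. To see this, let $\tilde\psi$ be nonincreasing, and write $u^h=u(\cdot+h)$, and likewise for the other functions, on $(0,T-h)$. At time $T-h$ we have $u^h=0\le u$. Where $u^h>u$, we have $\tilde\psi^h-u^h<\tilde\psi-u$, and $-A(\theta)q_l+B(\theta)$ is nondecreasing in $\theta$. Testing with $(u^h-u)_+$ and Gronwall's lemma give $u^h\le u$.

Next, $\psi^h(0)\le\bar\psi=\psi(0)$. Where $\psi^h>\psi$, we have $\psi^h-u^h>\psi-u$. Both $A(\theta)q_l-B(\theta)$ and the boundary flux are nonincreasing in $\theta$, and the flux is nondecreasing in $u$. Testing with $(\psi^h-\psi)_+$ gives $\psi^h\le\psi$.

\emph{Passage to the limit.} As $l\to\infty$, apply Lemma \ref{l:comp} first to $u$, with time reversed, and then to $\psi$. The limit solves \eqref{e:sym} and inherits the bounds and the monotonicity. With $w=\psi+u$ we have
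\[
\partial_t\theta=\eps\Delta w+A(\theta)\nabla\theta\cdot\nabla w,\qquad\eps\partial_nw=-bN(\theta).
\]
Since $R'=F_i(R)/(2\eps)$ and $\eps R''=AR'$, the chain rule gives $\partial_t\rho_i=\frac12\nabla\cdot(F_i(\rho_i)\nabla w)$ with $\frac12F_i(\rho_i)\partial_nw=-b\rho_i$ in the weak sense. Finally $\frac12F_i(\rho_i)\nabla w=\eps\nabla\rho_i-F_i(\rho_i)\nabla\phi_i$, which yields \eqref{e:state}. Equation \eqref{e:adj} follows from \eqref{e:u}.
\end{proof}

\subsection{Existence and Positivity up to the Threshold}
Let
\[
\Lambda(s)=\int_{\min\{s,\rho_*\}}^{\rho_*}\frac{\sqrt{F'(r)}}{F(r)}\,dr ,
\]
and define $\Lambda_i$ and $\Psi_i$ with $F_i$ in place of $F$. They agree with $\Lambda$ and $\Psi$ for $s\ge1/i$. On $(0,\rho_*)$ we have $0\le F'=g+sg'\le g$, so that
\[
\frac{\sqrt{F'}}F\ge\frac{F'}{F\sqrt g}=\frac1{\sqrt{sF}}-2\big(g^{-1/2}\big)' .
\]
Hence $\Lambda\ge\Psi-2g(\rho_*)^{-1/2}$. In particular, $\Psi(0)=\infty$ implies $\Lambda(0)=\infty$.

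We record two facts about the solutions of Proposition \ref{p:sym}. First, $z=\Lambda_i(\rho_i)$ is a nonincreasing Lipschitz function of $\theta$, and
\begin{equation}\label{e:z}
\eps^2|\nabla z|^2=\tfrac12A(\theta)_+|\nabla\theta|^2\le A(\theta)_+\big(|\nabla u|^2+|\nabla\psi|^2\big).
\end{equation}
Second, if $\Psi(0)=\infty$, there is $s_0>0$ such that for all large $i$
\begin{equation}\label{e:set}
|\{\rho_i(t)>s_0\}|\ge s_0|\Omega|\qquad\text{for all }t\in[0,T].
\end{equation}
Indeed, $\rho_i(0)\ge\kappa$ in case (I) and $\rho_i(0)\ge\rho_*$ in case (II). Lemma \ref{l:ver} and \eqref{e:low} for $F_i$ show that the mass $M_i$ satisfies $\Psi_i(M_i(t))\le C$, uniformly in $i$ and $\bar\psi$. Choose $s_0$ with $\Psi(2s_0|\Omega|)>C$. Then $M_i(t)\ge2s_0|\Omega|$ for large $i$, and \eqref{e:set} follows from $\rho_i\le1$.

\begin{thm}[Existence for the full room]\label{t:full}
Let {\rm(A1)--(A3)} hold, $\Psi(0)=\infty$ and $\rho_0\equiv1$. For every $T>0$, system \eqref{e:mfg} has a weak solution with $\phi\in L^\infty(\Omega_T)$ and $\operatorname{ess\,inf}_{\Omega_T}\rho>0$.
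\end{thm}
\begin{proof}
Use case (II) with $\bar\psi=i$, for large $i$. Since $\partial_t(u+\psi)\le0$, system \eqref{e:sym} gives
\begin{equation}\label{e:ell}
\int_\Omega A(\theta)\big(|\nabla u|^2+|\nabla\psi|^2\big)\xi\le\eps\int_\Omega\nabla\theta\cdot\nabla\xi+e_1\int_\Omega\xi+\int_{\partial\Omega}b\,(N(\theta)-2u)\,\xi
\end{equation}
for almost every $t$ and all nonnegative $\xi\in H^1(\Omega)\cap L^\infty(\Omega)$. The exceptional set of times is independent of $\xi$, as one sees by starting from a countable dense family of smooth test functions.

Fix such a $t$ and take $\xi=(z-k)_+$ with $k\ge k_0:=\Lambda(s_0)$. Then $\nabla\theta\cdot\nabla\xi\le0$. Where $\xi>0$ we have $\theta<0$, hence $A\ge0$ and $N\le N(0)$. Let $\nu$ be the sum of the volume measure on $\Omega$ and the surface measure on $\partial\Omega$. From \eqref{e:z} and \eqref{e:ell} we obtain
\[
\int_\Omega|\nabla\xi^{3/2}|^2\le C\int_{\overline\Omega}\xi\,d\nu .
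\]
By \eqref{e:set}, $\xi$ vanishes on a set of volume at least $s_0|\Omega|$. The Poincar\'e, Sobolev and trace inequalities for $\xi^{3/2}$ therefore yield an exponent $p>3$ with
\[
\|\xi\|_{L^p(\nu)}^3\le C\int_{\overline\Omega}\xi\,d\nu\le C\|\xi\|_{L^p(\nu)}\,\nu(z>k)^{1-1/p}.
\]
Consequently
\[
(h-k)^p\,\nu(z>h)\le C\,\nu(z>k)^{(p-1)/2}\qquad\text{for }h>k\ge k_0 .
\]
As $(p-1)/2>1$, Stampacchia's iteration lemma \cite[Lemme 4.1]{St} gives $z\le C$, uniformly in $t$ and $i$. Choose $\gamma>0$ with $\Lambda(\gamma)>C$. For large $i>1/\gamma$ we get $\rho_i\ge\gamma$, so $(\rho_i,\phi_i)$ solves \eqref{e:mfg} for $F$ itself.

The data $\rho_i(0)=R(i-u(0))$ tend to $1$ uniformly. Since $F'$ is bounded on $[\gamma,1]$, Lemma \ref{l:comp} shows that a subsequence of $\phi_i$ converges strongly in $L^2(0,T;H^1)$. The densities are then bounded in $V$, and a subsequence converges weakly in $V$ and almost everywhere. The limit is the required solution.
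\end{proof}

\noindent To treat other initial data we first identify the limit in case (I).

\begin{lemma}\label{l:conv}
In case {\rm(I)}, $\rho_i$ converges to the density of the minimizer for $F$, weakly in $V$ and strongly in $L^2(\Omega_T)$.
\end{lemma}
\begin{proof}
By Lemma \ref{l:ver}, $\rho_i$ and $j_i=F_i(\rho_i)\nabla\phi_i$ minimize the functional $I_T^i$ with mobility $F_i$. Comparison with the uncontrolled pair $(\rho^\circ,0)$ bounds them in $V\times L^2$. Since $F_i\to F$ uniformly, the definition of $K$ as a supremum shows that any weak limit point has cost at most $\limsup_i\min I_T^i$.

We have $\rho^\circ\ge c>0$, by comparison with $e^{\zeta-C(1+t)}$ for a smooth $\zeta$ with $\eps\partial_n\zeta\le-\beta$. Let $(\rho,j)$ minimize $I_T$ and let $0<s<1$. For large $i$, the functionals $I_T^i$ and $I_T$ agree at $(1-s)(\rho,j)+s(\rho^\circ,0)$. Thus $\limsup_i\min I_T^i\le\min I_T+Cs$ by convexity. Let $s\to0$ and use Lemma \ref{l:min}.
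\end{proof}

\noindent From now on let $\omega=|F'(1)|/(2\eps)$, so that $A+\eps\omega\ge A_+$ for every $i$.

\begin{thm}[Positivity]\label{t:pos}
Let {\rm(A1)--(A3)} hold, $T>0$ and $\kappa\le\rho_0\le1-\kappa$ for some $\kappa>0$. Let $\rho$ be the density of the minimizer.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\Psi(0)=\infty$, then $\rho>0$ almost everywhere in $\Omega_T$.
\item If $\int_0^{\rho_*}ds/F(s)=\infty$, then $\gamma\le\rho\le1-\gamma$ for some $\gamma>0$, and \eqref{e:mfg} has exactly one weak solution.
\end{enumerate}
\end{thm}
\begin{proof}
Use case (I) with a fixed $\bar\psi$. Then $u$, $\psi$ and $N(\theta)$ are bounded uniformly in $i$.

(i) Testing \eqref{e:u} with $e^{\omega u}$ and \eqref{e:psi} with $e^{-\omega\psi}$ gives
\[
\int_{\Omega_T}(A(\theta)+\eps\omega)\big(|\nabla u|^2+|\nabla\psi|^2\big)\le C .
\]
By \eqref{e:z}, \eqref{e:set} and Poincar\'e's inequality, $\Lambda_i(\rho_i)$ is bounded in $L^2(\Omega_T)$. With Lemma \ref{l:conv} we get $|\{\rho<s\}|\le C\Lambda(s)^{-2}$, which tends to zero with $s$.

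(ii) Now $\Theta$ maps $(0,1)$ onto $\R$. The bound on $\theta$ gives $\gamma\le\rho_i\le1-\gamma$ for large $i$. Hence $(\rho_i,\phi_i)$ solves \eqref{e:mfg} for $F$ once $i>1/\gamma$. By Lemmas \ref{l:min} and \ref{l:ver}, all weak solutions have the same $\rho$ and $F(\rho)\nabla\phi$. Two potentials thus differ by a function of $t$ alone, and this function vanishes by \eqref{e:adj}.
\end{proof}

\subsection{Large Exit Rates}
In \cite{BDMW} the Dirichlet condition at the doors arises formally as $\beta\to\infty$. This limit has a different threshold. We prove this when the whole boundary is an exit, as in the simulations of \cite{BDMW}.

\begin{thm}[The limit $\beta\to\infty$]\label{t:beta}
Let {\rm(A1)--(A3)} hold with $E(\rho)=\alpha\rho$ and $\Gamma_E=\partial\Omega$. Let $\kappa\le\rho_0\le1-\kappa$ for some $\kappa>0$, and let $\rho^\beta$ be the optimal density for the rate $\beta$.
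\begin{enumerate}[label={\rm(\roman*)}]
\item If $\int_0^{\rho_*}ds/F(s)=\infty$, then $\inf_{\beta>0}\int_\Omega\rho^\beta(T)>0$ for every $T$.
\item Otherwise there is $T_0$ such that $\|\rho^\beta(T)\|_{L^\infty}\to0$ as $\beta\to\infty$, for every $T\ge T_0$.
\end{enumerate}
\end{thm}
\begin{proof}
We use case (I). The constants $c,C,C_T$ in this proof are independent of $\beta$.

(i) For fixed $\beta$ take $i>2/\rho_*$ so large that $\rho_i=\rho^\beta$, as in the last proof. Let $k=\Theta(\rho_*/2)$, $S(s)=\min\{(k-s)_+,1\}$ and $h(s)=\int_s^kS$. Where $S(\psi)>0$ we have $\theta\le\psi<k$, hence $A(\theta)\ge a_0:=F'(\rho_*/2)/2>0$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on a ball. Testing \eqref{e:psi} with $-\chi^2S(\psi)$ gives
\[
\frac d{dt}\int_\Omega\chi^2h(\psi)\le\int_\Omega S(\psi)\Big(2\eps|\chi\nabla\chi||\nabla\psi|-a_0\chi^2|\nabla\psi|^2+\frac\alpha2\chi^2\Big)\le C .
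\]
Since $\psi(0)\ge\Theta(\kappa)$ and $h(s)\ge(k-1-s)_+$, we have $\Theta(\rho^\beta(T))=\psi(T)\ge-C$ on half of the ball. As $\Theta(0+)=-\infty$, the claim follows.

(ii) Let $k=\omega\alpha/2$. By \eqref{e:u}, the function $Z=e^{\omega u}-1$ satisfies
\[
-\partial_tZ-\eps\Delta Z\le k(Z+1),\qquad\eps\partial_nZ+\beta Z\le0,\qquad Z(T)=0 .
\]
Let $-\eps\Delta v=1$ with $v=0$ on $\partial\Omega$, and put $v_\beta=v+\eps\max_{\partial\Omega}|\partial_nv|/\beta$. Set $k'=(k-1/(2\max v_1))_+<k$. For $\beta\ge1$, the function $2ke^{k'(T-t)}v_\beta$ is a supersolution of this linear problem, so it dominates $Z$. Therefore
\[
u\le(\alpha/2-c)T+C\ \text{ in }\Omega_T,\qquad u\le\delta_\beta:=C_T/\beta\ \text{ on }\partial\Omega,
\]
with $c,C$ independent of $T$. Since $\Theta(0+)$ is finite, there is $T_0$ such that $\psi(0)\le\Theta(0+)+\alpha T/2$ for $T\ge T_0$.

Fix $0<s<1/2$ and take $\beta$ so large that $\delta_\beta\le\min\{2\eps/g(s),\Theta(2s)-\Theta(s)\}$. For $i>1/s$ consider
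\[
y=\psi-\Theta(s)-\delta_\beta-\alpha(T-t)/2 .
\]
Then $y(0)\le0$ and $\partial_ty-\eps\Delta y=A(\theta)|\nabla y|^2$. At boundary points with $y>0$ we have $\theta>\Theta(s)$. There $N(\theta)\ge2\eps/g(s)\ge u$, so the boundary flux is nonpositive. Testing with $\exp(y_+\sup A/\eps)-1$ gives $y\le0$. At time $T$ this implies $\rho_i(T)\le2s$, and Lemma \ref{l:conv} gives $\rho^\beta(T)\le2s$.
\end{proof}

\section{Examples}\label{s:ex}

\noindent Both running costs simulated in \cite{BDMW}, $3\rho$ and $e^{3\rho}$, satisfy (A3) up to an additive constant. For the exclusion mobility $F=\rho(1-\rho)$, Theorem \ref{t:time} bounds the mass above and below by exponentials in $t$. To cross the threshold, consider
\[
F(\rho)=\rho\big[(k+\log(1/\rho))^k-k^k\big],\qquad k>0 .
\]
With $\ell=k+\log(1/\rho)$ we have $F''=-k\ell^{k-2}(\ell-k+1)/\rho<0$, so (A2) holds. The table lists the consequences. The decay laws hold for $\rho_0\not\equiv0$ and large $t$, uniformly in $T\ge t$. The last column refers to the setting of Theorem \ref{t:beta}.

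\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & mass for finite $\beta$ & \eqref{e:mfg} for the full room & $\beta\to\infty$, $T$ large\\ \hline
$0<k\le1$ & $\log(1/M)\asymp t^{2/(2-k)}$ & solvable for all $T$ & $M(T)\ge c$\\
$1<k<2$ & $\log(1/M)\asymp t^{2/(2-k)}$ & solvable for all $T$ & $M(T)\to0$\\
$k=2$ & $\log\log(1/M)\asymp t$ & solvable for all $T$ & $M(T)\to0$\\
$k>2$ & $M=0$ for $t>T_*$ & no solution for $T>T_*$ & $M(T)\to0$
\end{tabular}
\end{center}

\noindent All these mobilities belong to $W^{1,p}(0,1)$ for every $p<\infty$. Hence the $C^1$ assumption in \cite[Theorem 3.12]{BDMW} cannot be replaced by such a Sobolev condition, nor by H\"older continuity with any exponent below one.

\section*{Conclusion}
For strictly concave mobilities and finite exit rates, the integral $\Psi$ governs the decay of the optimal crowd. Its divergence at zero is equivalent to the absence of complete evacuation, and also to the solvability of the optimality system for the full room on all horizons. Between this threshold and the one for $\beta\to\infty$ there is a range of mobilities in which the finite rate of the doors is what prevents complete evacuation.

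\noindent In that range, our existence proof relies on the monotonicity in time that is available for the full room. For data bounded away from $0$ and $1$ we obtained positivity almost everywhere, but solvability of \eqref{e:mfg} remains open. Non-concave mobilities, such as the one related to the Hughes model, would require a different argument, because \eqref{e:sym} then loses its monotone structure.

\end{document}
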